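# Variance and Bias of k-Nearest Neighbor Density Estimates for Rough Densities

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition is given for the Mack–Rosenblatt variance formula to hold, for all sequences $k\to\infty$ with $k/n\to0$, at a Lebesgue point where the density $f$ is positive. The weight function is bounded and, unless $f$ is bounded, has an integrable radially decreasing majorant. In dimension $p\ge2$, for a Lipschitz weight function of compact support, the formula and asymptotic normality hold almost everywhere on $\{f>0\}$ for *every* density. In dimension one the formula can fail almost everywhere on $\{f>0\}$, even for bounded $f$. For the uniform weight function and $p\ge2$, it holds almost everywhere on $\{f>0\}$ for all densities in $L^q$ if and only if $q>p/(p-1)$. Under moment conditions on the weight function and its majorant, the bias expansion is extended to Sobolev densities.

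*AMS subject classifications:* Primary 62G07; Secondary 62G20, 42B25.

*Key words and phrases:* Nearest neighbor density estimate, variance, bias, Lebesgue point, spherical means.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $P$ on $\mathbb R^p$ with density $f$, and that $R_n$ is the Euclidean distance from $x$ to the $k$th closest of them. The nearest neighbor estimate of $f(x)$ is

$$f_n(x)=\frac1{nR_n^p}\sum_{j=1}^n w\Big(\frac{x-X_j}{R_n}\Big).\tag{1}$$

Throughout, the weight function $w$ is a bounded integrable Borel function with $\int w=1$. A sequence $k=k(n)\in\{1,\dots,n\}$ is *admissible* if $k\to\infty$ and $k/n\to0$. We write $B$ for the closed unit ball and $c$ for its volume. The *uniform* weight function is $c^{-1}1_B$.

The uniform case goes back to [9]. Consistency and asymptotic normality for other weights are treated in [11, 12]. Mack and Rosenblatt [10] gave an expansion of the bias and the formula

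$$\operatorname{Var}f_n(x)=\frac{\sigma^2}{k}+o\Big(\frac1k\Big),\qquad \sigma^2=c\,f(x)^2\int w^2(u)\,du.\tag{2}$$

For (2) they assume that $f$ is bounded, is continuously differentiable near $x$, and satisfies a tail condition. Later work includes limit laws for varying $k$ [1], for weighted combinations of distances [2] and for the nearest neighbor empirical measure [13], as well as error bounds over smoothness classes [7, 16]. Consistency at almost every point is known for every density (see [3]). As far as we know, however, the available variance formulas and normal limit laws all impose some local regularity on $f$. The variance formula for kernel estimates needs none at almost every point. We determine how far the same is true of (2).

Some notation is needed. Call $x$ *good* if it is a Lebesgue point of $f$ and $f(x)>0$. Then $P$-almost every point is good. Let $\Sigma$ be the uniform distribution on the unit sphere, and for $r>0$ and $0<t<1$ put

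$$\begin{aligned}G(r)&=P(x+rB),& \rho(t)&=\inf\{r:G(r)\ge t\},& A(r)&=\int f(x-r\theta)\,d\Sigma(\theta),\\ m(r)&=\int w(u)f(x-ru)\,du,& M(t)&=m(\rho(t)).\end{aligned}\tag{3}$$

Limits of the spherical mean $A(r)$ are essential limits as $r\to0$; that is, a null set of radii is disregarded.

A Borel function $v$ is *dominated* if $|v(u)|\le\psi(|u|)$ for some bounded nonincreasing $\psi$ with $\int\psi(|u|)\,du<\infty$. It is *regular* if it is dominated, $s\mapsto v(su)$ is locally absolutely continuous on $(0,\infty)$ for each $u$, and $\dot v(u)=\frac d{ds}v(su)|_{s=1}$ is dominated. (Put $\dot v=0$ where the derivative does not exist.) The Gaussian density and all Lipschitz functions of compact support are regular.

The first theorem gives the exact condition for (2) at a given point.

**Theorem 1.** *Let $x$ be good, and let $w$ be dominated or $f$ bounded. Then (2) holds for every admissible $k$ if and only if*

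$$\lim_{\tau\to0}\ \sup_{0<t<t'<\tau}\frac{|M(t')-M(t)|}{\log(t'/t)}=0.\tag{4}$$

*In that case $\sqrt k\,(f_n(x)-Ef_n(x))$ converges in law to $N(0,\sigma^2)$ for every admissible $k$.*

*If $w=w_0+b1_B$ with $w_0$ regular and $b\neq0$, then (4) is equivalent to $A(r)\to f(x)$.*

Our main result shows that, for regular weights in dimension two or more, every hypothesis on the density can be dropped at almost every point.

**Theorem 2.** *Let $p\ge2$ and $w=w_0+b1_B$ with $w_0$ regular. Each of the following holds for $P$-almost every $x$, simultaneously for all admissible $k$.*

*(a) If $b=0$ and $f$ is any density, then (2) and the normal limit law hold.*

*(b) For any $b$, the same is true if $f\in L^q_{\rm loc}$ for some $q>p/(p-1)$.*

*(c) If $0\le bc\le2\int_Bw$, as for the uniform weight function, and $f$ is any density, then $\limsup k\operatorname{Var}f_n(x)\le\sigma^2$.*

The restrictions on $p$ and $q$ are sharp, and so is the Lipschitz condition for radial weights.

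**Theorem 3.** *In (a) and (b), let $k$ be any prescribed nondecreasing admissible sequence.*

*(a) Let $p=1$ and let $w$ be regular with compact support. There is a bounded density for which $\limsup k\operatorname{Var}f_n(x)=\infty$ at $P$-almost every $x$.*

*(b) Let $p\ge2$ and let $w$ be uniform. There is a compactly supported density in $L^{p/(p-1)}$ for which $\liminf k\operatorname{Var}f_n(x)=0$ and $\limsup A(r)=\infty$ at $P$-almost every $x$.*

*(c) Let $w(u)=\varphi(|u|)$ have compact support, with $\varphi$ Lipschitz near $0$. Then (2) holds for every density, at $P$-almost every $x$ and for all admissible $k$, if and only if $p\ge2$ and $\varphi$ agrees almost everywhere with a Lipschitz function.*

The last theorem deals with the bias, in any dimension.

**Theorem 4.** *Let $w$ be dominated or $f$ bounded, and let $s\ge1$ be an integer. Assume that $\int|u|^s|w(u)|\,du<\infty$ and that the moments of $w$ of orders $1,\dots,s-1$ vanish. Suppose there is a polynomial $\Pi$ of degree at most $s$, with $\Pi(0)=f(x)>0$, such that*

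$$\int\big(|w(u)|+1_B(u)\big)\,|f(x-ru)-\Pi(-ru)|\,du=o(r^s),\qquad r\to0.\tag{5}$$

*Let $\Pi_s$ be the homogeneous part of $\Pi$ of degree $s$. Then for every admissible $k$,*

$$Ef_n(x)=f(x)+\Big(\frac{k}{ncf(x)}\Big)^{s/p}\!\int w(u)\Pi_s(-u)\,du+\frac{cf(x)}k\int w\,d\Sigma+o\Big(\Big(\frac kn\Big)^{s/p}+\frac1k\Big).\tag{6}$$

*Condition (5) holds at $P$-almost every $x$ if $f\in W^{s,1}_{\rm loc}$ and $w$ is dominated by a function $\psi$ with $\int|u|^s\psi(|u|)\,du<\infty$.*

The hypotheses of the bias theorem of [10] imply (5) with $s=2$, by dominated convergence, so Theorem 4 contains that result. The relation of Theorem 1 to the variance theorem of [10] is discussed in §4. For the uniform weight, $f_n(x)$ is a function of one intermediate order statistic. The condition $A(r)\to f(x)$ is then a von Mises condition, whose sufficiency for normality is known [8].

The difficulty behind Theorem 2 is that $R_n$ normally fluctuates in a shell of relative width $k^{-1/2}$, and Lebesgue's differentiation theorem does not control shells this thin. For regular weights it turns out that only a *lower* bound on their mass is needed. A lower bound can be obtained after truncating $f$. This lets us use the spherical maximal theorem of Stein [14] and Bourgain [4], although that theorem is false in $L^1$.

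## 2. Preliminary Remarks

Fix a good point $x$, and assume that $w$ is dominated or $f$ is bounded. Constants $C$ may depend on $f$, $w$ and $x$. Write $v_r(y)=r^{-p}v(y/r)$. If $v$ is dominated, or if $v$ is bounded and integrable and $f$ is bounded, then

$$\lim_{r\to0}v_r*f(x)=f(x)\int v,\qquad \sup_{r>0}|v_r*f(x)|<\infty.\tag{7}$$

In the first case the limit is [15, Chapter I, Theorem 1.25]. In the second it follows by restricting $v$ to a large ball. The supremum is finite because also $|v_r*f|\le r^{-p}\sup|v|$.

Taking $v=1_B$ gives $G(r)\sim cf(x)r^p$. Since $G(\rho(t))=t$, it also shows that

$$\kappa(t)=t/\rho(t)^p\ \text{ is bounded and tends to } cf(x)\text{ as }t\to0.\tag{8}$$

The function $m$ is bounded, and it is continuous because dilation of $f$ is continuous in $L^1$. Hence $M$ is bounded and left continuous, with at most countably many discontinuities.

The variable $T=T_{k,n}=G(R_n)$ has the beta law with parameters $k$ and $n-k+1$, and $R_n=\rho(T)$ almost surely. By Stirling's formula, the density $h$ of $T$ is at most $Cn/\sqrt k$ when $k\le n/2$.

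We use the conditional description of the sample from [10, §2]. The $k$th neighbor $Q$ has density $h(G(|y-x|))f(y)$. Given $T$, the other observations consist of two independent samples: $k-1$ points from $P$ conditioned on $x+R_nB$, and $n-k$ points from $P$ conditioned on its complement.

Put

$$U=\frac{nT}k,\qquad V=\frac{n(1-T)}{n-k}=1-\frac{k(U-1)}{n-k},\qquad \xi=\sqrt k\log U.$$

We need some standard facts about the beta law, which follow from its representation as a ratio of gamma variables. Along an admissible sequence, $\xi$ converges in law to $N(0,1)$. Each of $U^{-1}$, $V^{-1}$, $\sqrt k(U-1)$ and $\xi$ has moments of any fixed order that are bounded for large $n$. The variables

$$\Lambda_1=\frac{k-1}{kU},\qquad\Lambda_2=\frac1V$$

have mean exactly one and variance $O(1/k)$.

Any pairs $(k_j,n_j)$ with $n_j$ increasing, $k_j\to\infty$ and $k_j/n_j\to0$ can be completed to an admissible sequence. Statements about all admissible sequences therefore apply to such pairs as well.

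**Lemma 1.** *Let $F(t)$ be a bounded Borel function plus a constant multiple of $\log t$. Suppose that $\sqrt k\log(nt_n/k)\to0$, and that $|F(t)-F(t_n)|\le L_n|\log(t/t_n)|$ whenever $|\log(t/t_n)|\le k^{-1/4}$. Then*

$$\limsup kE(F(T)-F(t_n))^2\le\limsup L_n^2 .$$

*Proof.* We have $\sqrt k\log(T/t_n)=\xi+o(1)$ and $E\xi^2\to1$. By the bound on the eighth moment of $\xi$, the event $|\log(T/t_n)|>k^{-1/4}$ has probability $O(k^{-2})$. On this event $k(F(T)-F(t_n))^2\le C(k+\xi^2)$, so its contribution tends to zero. ∎

**Lemma 2.** *Let $p\ge2$. If $f\in L^q_{\rm loc}$ with $q>p/(p-1)$, then $A(r)\to f(x)$ for almost every $x$. For every density, $\liminf A(r)\ge f(x)$ for almost every $x$.*

*Proof.* The theorem of Stein [14] ($p\ge3$) and Bourgain [4] ($p=2$) states that, for $q>p/(p-1)$ and continuous $g$ of compact support,

$$\Big\|\sup_{r>0}\int|g(\cdot-r\theta)|\,d\Sigma(\theta)\Big\|_q\le C_{p,q}\|g\|_q .$$

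We may assume $q<\infty$. For $g\in L^q$, let $g^*(x)$ be the supremum of the averages of $|g|$ over shells centered at $x$ with rational radii. This equals the essential supremum of the spherical means of $|g|$. Approximation in $L^q$ and Fatou's lemma give $\|g^*\|_q\le C_{p,q}\|g\|_q$.

Write $g$ as a continuous function of compact support plus a function of arbitrarily small norm. The last inequality then shows that the spherical means of $g$ converge to $g(x)$ almost everywhere. Localization gives the first assertion.

Now apply this to $g=\min(f,N)$, which lies in every $L^q$. We get $\liminf A(r)\ge\min(f(x),N)$ almost everywhere. Let $N\to\infty$ through the integers. ∎

## 3. Proofs of the Theorems

We begin with the variance. Set

$$a=\int_Bw,\qquad \sigma_0^2=\sigma^2-a^2f(x)^2,\qquad H(t)=M(t)-af(x)\log t,\qquad D_{k,n}=k\operatorname{Var}H(T).$$

By the Schwarz inequality, $\sigma_0^2\ge0$. The three propositions below are stated under the assumptions of §2.

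**Proposition 1.** *Along every admissible sequence,*

$$\sqrt k\,f_n(x)=\sqrt k\,M(T)-af(x)\xi+Z+\epsilon_n,\tag{9}$$

*where $E\epsilon_n^2\to0$, $E(Z\mid T)=0$ and $EZ^2\to\sigma_0^2$. The pair $(\xi,Z)$ converges in law to a pair of independent centered normal variables with variances $1$ and $\sigma_0^2$. In particular,*

$$\big(k\operatorname{Var}f_n(x)\big)^{1/2}=(\sigma_0^2+D_{k,n})^{1/2}+o(1).\tag{10}$$

**Proposition 2.** *We have $D_{k,n}\to a^2f(x)^2$ for every admissible $k$ if and only if (4) holds. In that case $\sqrt k\,(M(T)-M(k/n))\to0$ in mean square.*

**Proposition 3.** *Let $w=w_0+b1_B$ with $w_0$ regular.*

*(a) If $b=0$ and $\liminf A(r)>0$, then (4) holds.*

*(b) If $b\ne0$, then (4) holds if and only if $A(r)\to f(x)$.*

*(c) If $0\le bc\le2a$ and $\liminf A(r)\ge f(x)$, then $\limsup D_{k,n}\le a^2f(x)^2$ for every admissible $k$.*

Theorem 1 follows from Propositions 1, 2 and 3(b). Indeed, under (4) the variable $\sqrt k(f_n(x)-M(k/n))$ differs from $Z-af(x)\xi$ by a term tending to zero in mean square, and $E\xi\to0$. Theorem 2 follows from Theorem 1, Proposition 3, Lemma 2 and (10).

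*Proof of Proposition 1.* Write $f_n(x)=Y+J$, where $J$ is the term of (1) belonging to $Q$. By (8), $|J|\le C/(kU)$, so $\sqrt kJ\to0$ in mean square.

Define $M_1,M_2,N_1,N_2$ in the same way as $M$, with $w$ replaced by $w1_B$, $w1_{B^c}$, $w^2 1_B$, $w^2 1_{B^c}$ respectively. By (7) these functions are bounded and have limits at $0$. With all functions evaluated at $T$, the conditional description of the sample gives

$$E(Y\mid T)=\Lambda_1M_1+\Lambda_2M_2,\tag{11}$$

$$k\operatorname{Var}(Y\mid T)=\frac{k-1}{kU^2}\big(\kappa N_1-M_1^2\big)+\frac{\kappa N_2}{UV}-\frac{k}{n-k}\,\frac{M_2^2}{V^2}.$$

The last expression is bounded in $L^2$. By (7) and (8) it tends in probability to

$$cf(x)^2\int_Bw^2-a^2f(x)^2+cf(x)^2\int_{B^c}w^2=\sigma_0^2.$$

Thus $Z=\sqrt k\,(Y-E(Y\mid T))$ satisfies $EZ^2\to\sigma_0^2$.

Given $T$, the variable $Z$ is a sum of independent centered terms, each bounded by $C/(\sqrt kU)$. By Lindeberg's theorem, its conditional characteristic function converges in probability to that of $N(0,\sigma_0^2)$. Since $\xi$ is a function of $T$, the joint limit law follows.

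By (11),

$$\sqrt k\,\big(E(Y\mid T)-M(T)\big)=\sqrt k(\Lambda_1-1)M_1+\sqrt k(\Lambda_2-1)M_2 .$$

In probability, $\sqrt k(\Lambda_1-1)+\xi\to0$, $\sqrt k(\Lambda_2-1)\to0$ and $M_1\to af(x)$. All terms are bounded in $L^4$, so (9) follows. Finally, $\sqrt kM(T)-af(x)\xi$ differs from $\sqrt kH(T)$ by a constant and is uncorrelated with $Z$. This gives (10). ∎

*Proof of Proposition 2.* Put $L=|a|f(x)$. If (4) holds, Lemma 1 with $F=M$ and $t_n=k/n$ gives the mean square convergence, and hence $D_{k,n}\to L^2$.

Conversely, suppose that $D_{k,n}\to L^2$ for every admissible $k$. We first show that $H$ is Lipschitz in $\log t$ near $t=0$. Given $\varepsilon\in(0,1)$, there are $k_0$ and $\tau\le\varepsilon$ such that

$$D_{k,n}\le(L+\varepsilon)^2\qquad\text{for }k_0\le k\le\tau n,$$

since otherwise the offending pairs would yield an admissible sequence contradicting the hypothesis.

We now use the argument of the Chapman–Robbins inequality [6]. The likelihood ratio of $T_{k+1,n}$ with respect to $T_{k,n}$ is $(n-k)t/(k(1-t))$. It has mean one and variance $n/(k(n-k-1))$. The Schwarz inequality therefore gives, for $k_0\le k\le\tau n-1$,

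$$|EH(T_{k+1,n})-EH(T_{k,n})|\le\frac{L_\varepsilon}{k},\qquad L_\varepsilon=\frac{L+\varepsilon}{\sqrt{1-\varepsilon}}.$$

Let $t<t'<\tau$ be continuity points of $H$. Sum over $\lfloor nt\rfloor\le k<\lfloor nt'\rfloor$ and let $n\to\infty$. Since $M$ is bounded and $E\log T_{\lfloor nt\rfloor,n}\to\log t$, we obtain

$$|H(t')-H(t)|\le L_\varepsilon\log(t'/t).\tag{12}$$

By left continuity this holds for all $0<t<t'<\tau$. If $a=0$, this is (4).

Suppose now that $a\ne0$, and set

$$g(s)=-\operatorname{sgn}(a)H(e^s)=Ls-\operatorname{sgn}(a)M(e^s).$$

By (12), $g$ is Lipschitz near $-\infty$, and $|g'(s)|\le L+o(1)$ as $s\to-\infty$. To obtain (4), it suffices to show that $g'(s)\ge L-o(1)$ at points of differentiability.

If not, there are $\gamma\in(0,L)$ and $s_j\to-\infty$ with $g'(s_j)<\gamma$. Since $g(s)-Ls$ is bounded, there are also $s_j'<s_j$ with $g'(s_j')>\gamma$. Choose $k_j\to\infty$ so that the difference quotient of $g$ with step $k_j^{-1/2}$ is below $\gamma$ at $s_j$ and above $\gamma$ at $s_j'$. By continuity it equals $\gamma$ at some $y_j\le s_j$.

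Put $n_j=\lfloor k_je^{-y_j}\rfloor$, which we may assume increasing by passing to a subsequence, and let

$$g_j(z)=\sqrt{k_j}\,\big(g(y_j+z/\sqrt{k_j})-g(y_j)\big).$$

Then $|g_j(z)|\le C|z|$ wherever $g_j$ is defined. This follows from (12) when $|z|\le\sqrt{k_j}$, and from the boundedness of $M$ otherwise. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a function $g_\infty$ with Lipschitz constant at most $L$ and $g_\infty(1)-g_\infty(0)=\gamma$.

Along $(k_j,n_j)$ we have $\sqrt{k_j}(\log T-y_j)=\xi+o(1)$. Let $\zeta,\zeta'$ be independent standard normal variables. Uniform integrability gives, along the subsequence,

$$D_{k_j,n_j}\to\operatorname{Var}g_\infty(\zeta)=\tfrac12E\big(g_\infty(\zeta)-g_\infty(\zeta')\big)^2<L^2 .$$

The inequality is strict because $|g_\infty(z)-g_\infty(z')|<L|z-z'|$ for $(z,z')$ near $(0,1)$. This contradicts the hypothesis. ∎

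*Proof of Proposition 3.* Let $\nu=pw_0+\dot w_0$, a dominated function. For each $y$,

$$(w_0)_{r_2}(y)-(w_0)_{r_1}(y)=-\int_{r_1}^{r_2}\nu_r(y)\,\frac{dr}r .$$

Integrating with respect to $dy$ shows that $\int\nu=0$. Integrating against $f(x-y)\,dy$ shows that $m_0(r)=(w_0)_r*f(x)$ satisfies

$$r\,m_0'(r)=-\nu_r*f(x),\tag{13}$$

which tends to $0$ by (7). Now $m(r)=m_0(r)+bG(r)/r^p$, and $G'(r)=pc\,r^{p-1}A(r)$ almost everywhere. Hence, for almost every $r$, as $r\to0$,

$$r\,m'(r)=bpc\,\big(A(r)-f(x)\big)+o(1),\qquad \frac{rG'(r)}{G(r)}=(p+o(1))\frac{A(r)}{f(x)}.\tag{14}$$

Consider intervals of radii on which $A$ is bounded below by a fixed positive constant. On their images under $G$, the functions $\rho$ and $M(t)=m_0(\rho(t))+bt/\rho(t)^p$ are locally Lipschitz. Dividing the two relations in (14) gives, for almost every $t$ there,

$$tM'(t)=bc\,f(x)\Big(1-\frac{f(x)}{A(\rho(t))}\Big)+o(1).\tag{15}$$

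This proves (a) and the sufficiency in (b).

Under the assumptions of (c), the factor in parentheses in (15) lies between $-o(1)$ and $1$. Hence $|tH'(t)|=|tM'(t)-af(x)|\le af(x)+o(1)$, and Lemma 1 with $F=H$ proves (c).

It remains to prove the necessity in (b). Assume (4) and $b\neq0$. Suppose that $G$ takes a small value $t$ on a maximal interval $[r_1,r_2]$ with $r_1<r_2$. Then $A=0$ almost everywhere on this interval, and (14) gives

$$M(t+)-M(t)=m(r_2)-m(r_1)\ne0,$$

contrary to (4). So $G$ is strictly increasing near $0$, and $m=M\circ G$ there. By (4), $rm'(r)=o(rG'(r)/G(r))$. Together with (14) this gives $|A(r)-f(x)|=o(1+A(r))$, that is, $A(r)\to f(x)$. ∎

*Proof of Theorem 3.* We use two observations.

First, let $k$ be nondecreasing and admissible, and for $0<t<1$ let $n(t)$ be the least $n$ with $k(n)/n\le t$. For $n=n(t)$,

$$n\ge1/t,\qquad t(1-1/n)<k(n)/n\le t .\tag{16}$$

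Along these sample sizes, therefore, $\sqrt k\log(T/t)=\xi+o(1)$ as $t\to0$.

Second, let $\Gamma\subset\mathbb R^p$ be a set of positive measure that is periodic in every coordinate, and let $\ell_j\to0$. Then for almost every $x$, we have $x/\ell_j\in\Gamma$ infinitely often. Indeed, $\bigcup_{j\ge j_0}\ell_j\Gamma$ fills at least a fixed fraction of every cube, so its complement has no point of density.

Below, $\beta$ denotes a normalizing constant.

*Part (a).* Let $w$ vanish outside $[-S,S]$, and put $\nu=w+\dot w$. The function $\nu$ is not almost everywhere zero, since otherwise $w_r(y)$ would not depend on $r$ for $y\ne0$. Write $\hat\nu(\lambda)=\int\nu(u)e^{-\mathrm i\lambda u}du$. There are $\theta>0$, an interval $I=[\lambda_0,\lambda_1]$ with $0<\lambda_0<\lambda_1$, and a $2\pi$-periodic set $\Gamma$ of positive measure such that

$$\operatorname{Re}\big(e^{\mathrm iy}\hat\nu(\lambda)\big)\ge\theta\qquad(y\in\Gamma,\ \lambda\in I).$$

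Also $|\hat\nu(\lambda)|\le C\min(1,|\lambda|)$, because $\int\nu=0$.

For $0<\varepsilon<1$ let

$$\mathcal E(\varepsilon)=\big(\varepsilon\mathbb Z+[0,\varepsilon^2]\big)\cup\big(\tfrac12\varepsilon^2\mathbb Z+[0,\tfrac12\varepsilon^3]\big).$$

This set occupies at most the fraction $4\varepsilon$ of any interval of length at least $\varepsilon$. For every $y$, each interval of radii of length $2\varepsilon$ contains one of length $\varepsilon^2$ on which $y-r\in\mathcal E(\varepsilon)$. That interval contains one of length $\varepsilon^3/2$ on which also $y+r\in\mathcal E(\varepsilon)$.

Put $\eta_j=1/(j+1)!$, $\varepsilon_j=\eta_j^2/4$ and $K_j=[0,1]\setminus\bigcup_{1\le i\le j}\ell_i\mathcal E(\varepsilon_i)$. Starting from $\ell_0=1$, choose $\ell_j$ inductively so small that:

- $\ell_j\le\eta_j^2\ell_{j-1}$;
- the points within $S\lambda_1\ell_j$ of the finite boundary of $K_{j-1}$ form a set of measure at most $2^{-j}$;
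- $k(n)\ge\varepsilon_j^{-9}$ for all $n\ge\ell_j^{-1/2}$.

The set $K=\bigcap K_j$ has measure at least $1-\sum\eta_j^2>0$, and $\sum_{j\ge1}\eta_j<1$. Define the bounded density

$$f(y)=\beta\,1_K(y)\Big(1+\sum_{i\ge1}\eta_i\cos(y/\ell_i)\Big).$$

By the Borel–Cantelli lemma and the second observation, almost every $x\in K$ is good and has infinitely many indices $j$ for which $x/\ell_j\in\Gamma$ and $[x-S\lambda_1\ell_j,x+S\lambda_1\ell_j]\subset K_{j-1}$. For large such $j$, and uniformly for $r\in\ell_jI$, (13) gives

$$-rm'(r)=\beta\sum_{i}\eta_i\operatorname{Re}\big(e^{\mathrm ix/\ell_i}\hat\nu(r/\ell_i)\big)+O\Big(\sum_{i\ge j}\varepsilon_i\Big)\ge\tfrac12\beta\theta\eta_j .$$

Here the terms with $i<j$ total $O(\eta_j^2)$, and those with $i>j$ total $o(\eta_j)$. So $m$ decreases on $\ell_jI$.

Within $2\varepsilon_j\ell_j$ of the midpoint of $\ell_jI$ there is an interval $[r_1,r_2]$ of length $\varepsilon_j^3\ell_j/2$ on which $f(x\pm r)=0$. On it $A=0$ and $G$ has a constant value $t_j$. For large $j$, the last display gives $m(r_1)-m(r_2)\ge\varepsilon_j^4$.

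Take $n=n(t_j)$. By (8) and (16), $\rho(T)\in\ell_jI$ with probability tending to one, and the probability that $T\le t_j$ tends to $1/2$. Hence each of the events $M(T)\ge m(r_1)$ and $M(T)\le m(r_2)$ has probability tending to $1/2$. For large $j$ it follows that $\operatorname{Var}M(T)\ge\varepsilon_j^8/5$.

Since $t_j=O(\ell_j)$, we eventually have $n\ge\ell_j^{-1/2}$, and so $k\ge\varepsilon_j^{-9}$. Thus $k\operatorname{Var}M(T)\to\infty$. As $\operatorname{Var}\xi$ is bounded, $D_{k,n}\to\infty$, and (10) proves (a).

*Part (b).* We start from Stein's counterexample [14]. Let $\gamma(u)=|u|^{1-p}/\log(1/|u|)$ for $0<|u|<1/2$, with $\gamma(0)=\infty$ and $\gamma=0$ elsewhere. This function is lower semicontinuous and belongs to $L^{p/(p-1)}$. Its mean over any sphere through the origin is infinite.

By Fatou's lemma and compactness there are $\varepsilon_j\in(0,1/2)$ with the following property. The mean of $\gamma$ over the sphere with center $y$ and radius $r$ exceeds $j2^j$ whenever $1\le|y|\le1+\sqrt p$ and $|r-|y||\le\varepsilon_j$.

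Choose reciprocals of integers $\ell_j\to0$ such that $k(n)\ge\varepsilon_j^{-4}$ for all $n\ge1/\ell_j$. Put

$$f(y)=\beta\,1_{[0,1]^p}(y)\Big(1+\sum_{j\ge1}2^{-j}\sum_{z\in\mathbb Z^p}\gamma(y/\ell_j-z)\Big).$$

On the unit cube each inner sum has the same $L^{p/(p-1)}$ norm as $\gamma$, so $f\in L^{p/(p-1)}$.

Let $x$ be a good interior point of the cube. Some point of $\ell_j\mathbb Z^p$ lies at a distance $r_j\in[\ell_j,(1+\sqrt p)\ell_j]$ from $x$. For large $j$,

$$A(r)\ge\beta j\qquad\text{whenever }|r-r_j|\le\varepsilon_j\ell_j .$$

In particular $\limsup A(r)=\infty$.

Put $t_j=G(r_j)$. By (14), for large $j$ the image of these radii under $G$ contains all $t$ with $|\log(t/t_j)|\le\varepsilon_j$. For the uniform weight, $bc=a=1$ and $\sigma_0=0$. So on this range (15) gives

$$tH'(t)=-f(x)^2/A(\rho(t))+o(1),$$

which tends to zero uniformly as $j\to\infty$. Since $t_j=O(\ell_j^p)$, we eventually have $n(t_j)\ge1/\ell_j$, and hence $k^{-1/4}\le\varepsilon_j$. Lemma 1 shows that $D_{k,n}\to0$ along $n=n(t_j)$. Now (10) proves (b).

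*Part (c).* Condition (4) is unaffected by changing $w$ on a null set. Sufficiency therefore follows from Theorems 1 and 2(a).

For necessity, suppose first that $\varphi$ agrees almost everywhere with a Lipschitz function on each of $(0,1)$ and $(1,\infty)$. Then $w=w_0+b1_B$ almost everywhere, with $w_0$ Lipschitz of compact support. If $b=0$, part (a) excludes $p=1$. If $b\ne0$, Proposition 3(b) shows that (4) fails for the densities built in (a) and (b), because their spherical means do not converge to $f(x)$.

In the remaining case, let $I$ be one of these two intervals on which $\varphi$ has no Lipschitz version. Then $\varphi$ has arbitrarily large difference quotients between Lebesgue points in $I$. Since $\varphi$ is bounded, Lipschitz near $0$ and of compact support, such points are arbitrarily close together and lie in a fixed interval $[s_0,S]$. We take $0<s_0<1<S$, with $\varphi=0$ beyond $S$, and put $\theta=s_0/(4S)$.

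Starting from $\delta_0=1$, put $\mu_j=2^{-j}\delta_{j-1}$. Choose Lebesgue points $s_j<s_j'$ in $I\cap[s_0,S]$ such that

$$\delta_j=s_j'-s_j\le\delta_{j-1},\qquad |\varphi(s_j)-\varphi(s_j')|\ge j\delta_j/\mu_j .$$

Then $\sum_{i>j}\mu_i\le\delta_j$. Next choose $\varepsilon_j\le\theta/4$ so small that, for $s\in\{s_j,s_j'\}$ and $\theta/2\le|y|\le\theta$:

- $s|y-u|/|y|\in I$ for all $|u|\le\varepsilon_j$;
- the average of $\varphi(s|y-u|/|y|)$ over $|u|\le\varepsilon_j$ is within $\delta_j$ of $\varphi(s)$.

The second requirement can be met because $s$ is a Lebesgue point and, for $u$ uniform on $\varepsilon_jB$, the variable $|y-u|$ has density at most $C/\varepsilon_j$.

Let $g_j$ equal $\mu_j/(c\varepsilon_j^p)$ on the balls of radius $\varepsilon_j\ell_j$ centered at the points of $\ell_j\mathbb Z^p$, and zero elsewhere. Each ball has mass $\mu_j\ell_j^p$. Let $\ell_j$ decrease to zero so fast that the points of $[0,1]^p$ within $\ell_j$ of the boundary of a ball of an earlier generation have measure at most $2^{-j}$. Put

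$$f=\beta1_{[0,1]^p}\Big(1+\sum_{j\ge1} g_j\Big).$$

Almost every $x$ in the cube is good and has infinitely many indices $j$ with the following two properties. The ball $x+\ell_jB$ lies in the cube, and $\sum_{i<j}g_i$ is constant on it. The distance $d$ from $x$ to $\ell_j\mathbb Z^p$ lies in $[\theta\ell_j/2,\theta\ell_j]$.

For such $j$ put $r=d/s_j$ and $r'=d/s_j'$. Both are of order $\ell_j$, and $r/r'=1+O(\delta_j)$. The ball $x+SrB$ meets no ball of generation $j$ other than the one nearest to $x$, and the later generations give it mass $O(\delta_j\ell_j^p)$. The constant part of $f$, which is at most $f(x)$, contributes equally to $m(r)$ and $m(r')$. Therefore

$$|m(r)-m(r')|=\beta\mu_j(\ell_j/r)^p\,|\varphi(s_j)-\varphi(s_j')|+O(\delta_j)\ge(j/C-C)\,\delta_j .$$

By the first requirement on $\varepsilon_j$, the shell between the radii $r'$ and $r$ misses generation $j$. Hence $\log(G(r)/G(r'))=O(\delta_j)$. Since $f\ge\beta$ near $x$, we have $m=M\circ G$ for small radii, and so (4) fails. Theorem 1 completes the proof. ∎

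*Proof of Theorem 4.* Condition (5) implies that $x$ is good. Put $t_0=k/n$ and $r_0=\rho(t_0)$, so that $r_0^p\sim k/(ncf(x))$. Let $\Omega$ be the event $1/2\le U\le2$. Its complement has probability smaller than any power of $1/k$. On $\Omega$ the ratio $\rho(T)/r_0$ is bounded above and below, and it tends to one in probability.

By (5) and the moment conditions, $m(r)=f(x)+r^s\int w(u)\Pi_s(-u)\,du+o(r^s)$. Hence

$$EM(T)=f(x)+r_0^s\int w(u)\Pi_s(-u)\,du+o(r_0^s+1/k).\tag{17}$$

Since $E\Lambda_i=1$, formula (11) gives

$$EY-EM(T)=\sum_{i=1}^2E\big[(\Lambda_i-1)(M_i(T)-M_i(t_0))\big].\tag{18}$$

Put $\Delta(y)=|f(y)-\Pi(y-x)|$. By (5), its integral over $x+Cr_0B$ is $o(r_0^{p+s})$. The shell between the radii $r_0$ and $\rho(T)$ has probability $t_0|U-1|$, and $\Pi\ge f(x)/2$ near $0$. Consequently, uniformly on $\Omega$,

$$|\rho(T)-r_0|\le Cr_0|U-1|+o(r_0^{s+1}).$$

By (5) again, each $M_i(t)$ is a fixed polynomial in $\rho(t)$ plus $o(\rho(t)^s)$. The $L^2$ norm of $M_i(T)-M_i(t_0)$ is therefore $O(r_0k^{-1/2}+k^{-1})+o(r_0^s)$. By the Schwarz inequality, (18) is $o(r_0^s+1/k)$.

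It remains to treat $J$. Put $\bar w=\int w\,d\Sigma$. By (8),

$$E\frac{\bar w}{nR_n^p}=\frac{\bar w}k\,E\frac{\kappa(T)}U=\frac{cf(x)\bar w+o(1)}k .\tag{19}$$

Let $W$ be the shell where $t_0/2\le G(|y-x|)\le2t_0$. Up to $o(1/k)$, the difference between $EJ$ and (19) is

$$\frac1n\int_W\Big(w\Big(\frac{x-y}{|x-y|}\Big)-\bar w\Big)\frac{h(G(|y-x|))}{|y-x|^p}\,\big(f(y)-f(x)\big)\,dy .$$

Subtracting $f(x)$ is allowed because the first factor has mean zero on every sphere about $x$.

On $W$ we have $|\Pi(y-x)-f(x)|\le Cr_0\Pi(y-x)\le Cr_0(f(y)+\Delta(y))$. For large $n$ it follows that $|f(y)-f(x)|\le2\Delta(y)+Cr_0f(y)$. Use $h\le Cn/\sqrt k$ for the first term and the density of $Q$ for the second. The last display is then at most

$$\frac Ck\Big(\frac n{\sqrt k}\,o(r_0^{p+s})+r_0\Big)=o\Big(r_0^s+\frac1k\Big)$$

in absolute value. Together with (17)–(19), this proves (6).

Finally, let $f\in W^{s,1}_{\rm loc}$. The differentiation theorem of Calderón and Zygmund [5] states that for almost every $x$ there is a polynomial $\Pi$ of degree at most $s$, with $\Pi(0)=f(x)$, such that

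$$\omega(r)=r^{-s}\int_B|f(x-ru)-\Pi(-ru)|\,du\to0\qquad\text{as }r\to0 .$$

Since $f$ is integrable, $\omega$ is bounded on $(0,\infty)$. Splitting into dyadic shells bounds the left side of (5) by

$$Cr^s\Big(\omega(r)+\sum_{j\ge0}2^{j(p+s)}\psi(2^j)\,\omega(2^{j+1}r)\Big).$$

The coefficients are summable, so this is $o(r^s)$ by dominated convergence. ∎

## 4. Comparison with Kernel Estimates and with the Smooth Case

Let $\tilde f_n(x)$ be the kernel estimate obtained by replacing $R_n$ in (1) by a deterministic bandwidth $b_n\to0$. For dominated $w$, (7) gives

$$\operatorname{Var}\tilde f_n(x)\sim\frac{f(x)}{nb_n^p}\int w^2$$

at every good point, in every dimension. With $b_n^p=k/(ncf(x))$ this is $\sigma^2/k$.

By Theorem 2, the two estimates therefore have the same first order variance at $P$-almost every point when $p\ge2$ and $w$ is regular, whatever the density. By Theorem 3, the ratio of the variances can be unbounded on the line, where narrow gaps in the density make $R_n$ jump. With the uniform weight in higher dimensions, the ratio can approach zero along a subsequence, because peaks of the density hold $R_n$ nearly fixed.

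A little smoothness removes both effects. Let $f\in W^{s,1}_{\rm loc}$ with $s\ge2$. Let $w=w_0+b1_B$, with $w_0$ regular, satisfy the moment and domination conditions of Theorem 4. By Sobolev's embedding theorem, $f$ has a continuous version if $p=1$, and lies in some $L^q_{\rm loc}$ with $q>p/(p-1)$ if $p\ge2$. So $A(r)\to f(x)$ almost everywhere. Proposition 3 and Theorems 1 and 4 then give, at $P$-almost every $x$,

$$E\big(f_n(x)-f(x)\big)^2=\frac{\sigma^2}k+\Big(\frac k{ncf(x)}\Big)^{2s/p}\Big(\int w(u)\Pi_s(-u)\,du\Big)^2+o\Big(\frac1k+\Big(\frac kn\Big)^{2s/p}\Big).$$

The kernel estimate with the bandwidth above has the same expansion. The first order agreement of mean square errors found in [10] thus extends to these densities, which in high dimensions can be unbounded on every open set.

We close by checking (4) in the setting of [10]. If $f$ is Lipschitz near $x$ and $w$ has compact support, then $m$ is Lipschitz near $0$. The same is true if $f$ is globally Lipschitz and $\int|u||w(u)|\,du<\infty$. In both cases $A(r)\to f(x)$, and (4) follows when $f(x)>0$.

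When $w$ is irregular and has unbounded support, local smoothness of $f$ is not enough. Take $p=1$, $x=0$ and

$$\Phi(s)=\sum_{j\ge1}2^{-j/4}\cos(2^js),\qquad w(u)=b1_B(u)+u^{-3}\Phi(\log u)1_{\{u>1\}},$$

with $b$ chosen so that $\int w=1$. Let $f$ be a continuous density of compact support, equal to a positive constant near $0$, such that

$$f(-y)-\beta y^2\Phi(\log y)1_{\{1<y<e^{2\pi}\}}$$

is piecewise linear, with jumps allowed, for some $\beta>0$. For small $r$, $G$ is linear. Also, $m(r)$ is a locally Lipschitz function plus

$$\beta r^2\int_0^{2\pi}\Phi(s-\log r)\Phi(s)\,ds=\pi\beta r^2\sum_{j\ge1}2^{-j/2}\cos(2^j\log r).$$

The last series is periodic in $\log r$. It is not Lipschitz, because its Fourier coefficients are not $O(2^{-j})$. So (4) fails, and by Theorem 1, (2) fails for some admissible $k$. This pair $f,w$ meets the stated hypotheses of Theorem 1 of [10]. That theorem therefore needs a further restriction for such weights, and (4) is exactly the restriction required.
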